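# WEIGHTLESS SAMPLES AND THE ORDER OF OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A purely finitely additive, or weightless, probability does not determine the law of an infinite i.i.d. sample. We find all the laws for which the order of the observations is irrelevant. A finitely additive probability on the Borel sets of sequences is invariant under every permutation of the integers if and only if it is a finitely additive mixture of countably additive i.i.d. laws. Two well-chosen permutations suffice, and the finite permutations do not. For such samples, limiting frequencies on a countable Vapnik-Červonenkis class identify the sampled probability on every event, and empirical optimization works for expected utility maximizers. Unless the sampled probability is two-valued, the possible laws form a descriptively complete set of priors. The proof gives a characterization of Kazhdan's property (T).

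*Key words and phrases.* Finitely additive probabilities, exchangeability, learning models, multiple priors, property (T).

## 1. Introduction

A decision maker chooses an action $a\in A$ and receives $u(a,x)\in[0,1]$, where the state $x\in X$ is drawn from a finitely additive probability $\mu$. She tries to learn $\mu$ from an i.i.d. sample $\xi_1,\xi_2,\ldots$. Following Al-Najjar [1], Stinchcombe [19] studies this problem when $\mu$ is **weightless**, meaning that $X$ is a countable union of $\mu$-null sets. He shows that the values of $\mu$ on a countable class of events leave even its support undetermined. He concludes that the observations are in general worthless to an expected utility maximizer, and that the probabilities consistent with them can model very few ambiguous choice problems.

**The meaning of "i.i.d."** The product rule fixes the probabilities of rectangles, and without countable additivity it has many extensions. Under some of them the sample is strictly increasing with probability one [19, §2.1.2]. For two draws, Stinchcombe remarks that an extension fits the idea of independence only if either draw is equally likely to be the larger [19, §4.3.2]. We ask what happens when this requirement is imposed on the whole sample. *Which laws are unaffected by every reordering of the observations, and what can be learned under them?*

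**A representation result.** They are exactly the finitely additive mixtures of countably additive i.i.d. laws (Theorem 1). This is de Finetti's theorem for all Borel events, with no continuity assumption. It follows that any measurable statement that holds almost surely for every countably additive i.i.d. sample also holds almost surely for every symmetric weightless sample.

**Consequences for decision makers.** Under symmetric sampling, maximizing against the empirical distribution does at least as well in the long run as knowing $\mu$ (Corollary 1.2). Unless $\mu$ is two-valued, the remaining indeterminacy about the law of the sample can model every closed convex set of distributions over consequences (Corollary 1.3).

1.1. **Laws and Limiting Frequencies.** Throughout, $(X,\mathcal X)$ is a standard Borel space with at least two points, for example $\mathbb N$ or $[0,1]$. The finitely and countably additive probabilities on $\mathcal X$ are $\Delta^{fa}$ and $\Delta^{ca}$. The maps $p\mapsto p(E)$ make $\Delta^{ca}$ a standard Borel space.

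Let $\Omega=X^{\mathbb N}$, with product σ-field $\mathcal F$ and coordinates $\xi_t$. A **law** is a finitely additive probability on $\mathcal F$. It is **symmetric** if it is invariant under every permutation of the coordinates. It is a **$\mu$-law** if
$$P(\xi_1\in E_1,\ldots,\xi_n\in E_n)=\mu(E_1)\cdots\mu(E_n)$$
for all $n$ and all $E_i\in\mathcal X$. The set of symmetric $\mu$-laws is $\Sigma(\mu)$. For $p\in\Delta^{ca}$, $p^\infty$ is the usual product measure.

Fix a countable class $\mathcal C\subset\mathcal X$ that determines countably additive probabilities. It can be a Vapnik-Červonenkis class, such as the intervals $[0,r]$ with $r$ rational. Let $e_n$ be the empirical distribution of $\xi_1,\ldots,\xi_n$. Define $\Theta(\omega)$ to be the $p\in\Delta^{ca}$ with $e_n(C)\to p(C)$ for all $C\in\mathcal C$ if there is one, and a fixed $p_0$ otherwise. The map $\Theta$ is measurable because the Borel injection $p\mapsto(p(C))_{C\in\mathcal C}$ has a Borel range and a Borel inverse. By the strong law of large numbers,
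$$p^\infty(\Theta=p)=1\quad\text{for all }p\in\Delta^{ca}.\tag{1}$$

1.2. **Exchangeability.** The theorem of de Finetti, Hewitt and Savage [11] says that a countably additive law invariant under the finite permutations is a countably additive mixture of the $p^\infty$. For events involving finitely many draws, a finitely additive version follows from the argument of Diaconis and Freedman [7], which we recall in §2.3. It says nothing about limits.

Almost sure limit theorems in finitely additive probability have usually been obtained by selecting the strategic extension of Purves and Sudderth [16]; see Karandikar [13] and Berti and Rigo [3]. That extension treats the draws sequentially, and we will see that empirical optimization can fail under it.

1.3. **Invariant Means.** Margulis [14], Sullivan [21] and Schmidt [17] used property (T) to show that certain invariant finitely additive measures are unique *among those vanishing on null sets*. On the Borel sets, vanishing on null sets is the difficulty. Conley, Jackson, Marks, Seward and Tucker-Drob [4] give a Borel action that has an invariant finitely additive probability and no invariant countably additive one.

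The closest result known to us is Slutsky's recent positive solution of the Borel Ruziewicz problem for spheres [18]. That problem involves a single invariant countably additive probability, while ours involves a continuum of mutually singular ones. Theorem 2 treats all Borel actions of groups with property (T). We have not compared our proof with Slutsky's, and Lemmas 1 and 2 may overlap with it.

1.4. **A Borel-Cantelli Intuition.** A weightless law is not countably subadditive, but the upper envelope of all the invariant laws is. When every invariant law gives an event small probability, this is witnessed by finitely many bets, each exchanged for a reordered copy of itself. Property (T) bounds the stakes independently of the event. Countably many such witnesses can then be spliced into one, using weights that barely change under reordering.

1.5. **Outline.** Section 2 compares three ways to sample from a weightless probability. Section 3 gives the general results and their implications for decisions, and Section 4 relates them to [19]. The proofs for Section 3 are in the appendix.

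## 2. Three Ways to Draw a Weightless Sample

As in [19], a decision problem is **well-behaved** if $A$ is compact metric and $u:A\times X\to[0,1]$ is continuous in $a$ and measurable in $x$. Its value is $V(\mu)=\sup_a\int u(a,x)\,d\mu(x)$. An **empirical rule** is a sequence of measurable functions $a_n=a_n(\xi_1,\ldots,\xi_n)$ maximizing $\int u(a,x)\,de_n(x)$. Its average payoff is
$$\bar u_n=\frac1n\sum_{t\le n}u(a_t,\xi_{t+1}).$$

2.1. **Sequential Sampling.** Let $X=\mathbb N$. The strategic $\mu$-law of [16] satisfies $P(K)=\int P(K_x)\,d\mu(x)$ for clopen $K\subset\Omega$, where $K_x=\{\omega:(x,\omega)\in K\}$. The probability of a closed set is the infimum over its clopen supersets.

**Proposition A.** *There is a well-behaved problem on $\mathbb N$ such that, for every weightless $\mu$, $V(\mu)=\frac12$, and yet every empirical rule has $\bar u_n\to0$ with probability one under the strategic $\mu$-law.*

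*Proof.* Let $A$ consist of an isolated safe action paying $\frac12$, the empty set, and the Schreier sets, those finite $a\subset\mathbb N$ with $\#a\le\min a$. These sets form a closed subset of $\{0,1\}^{\mathbb N}$, and for them we put $u(a,x)=1_a(x)$. Finite sets are $\mu$-null, so $V(\mu)=\frac12$.

Let $F$ be the closed set on which, for all $t$, $\xi_{t+1}>2\xi_t$, and $\xi_{t+1}\notin a_t$ whenever $a_t$ is a set. Suppose that a clopen $K\supset F$ has $P(K)<1$. If $P(K_{x_1\cdots x_t})<1$, then $P(K_{x_1\cdots x_tx})<1$ for infinitely many $x$. We can therefore choose a sequence in $F$ along which every section of $K$ has probability less than one. But $K$ is open, so one of these sections is $\Omega$. This contradiction shows that $P(F)=1$.

On $F$, those of $\xi_1,\ldots,\xi_n$ that are at least $n$ form a Schreier set with at least $n-1-\log_2n$ elements. So for large $n$ the rule rejects the safe action and earns $0$. □

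2.2. **Finitely Exchangeable Sampling.** The finite permutations form an amenable group, as do the powers of any one permutation.

**Proposition B.** *Let $G$ be an amenable group of permutations of $\mathbb N$, let $\mu\in\Delta^{fa}$, and let $x_0\in X$. Some $G$-invariant $\mu$-law gives probability one to the event $L$ that $\xi_t=x_0$ for all large $t$.*

*Proof.* The $\mu$-laws with $P(L)=1$ form a weak\* compact, convex, $G$-invariant set. Any finitely many of its defining conditions involve only the first $n$ draws and a finite partition of $X$. They are met by $p^n\times\delta_{x_0}\times\delta_{x_0}\times\cdots$, where $p$ is finitely supported and agrees with $\mu$ on the partition. So the set is non-empty, and Day's fixed point theorem [6] gives a $G$-invariant member. □

Thus a finitely exchangeable fair coin may be sure to show heads only finitely often.

2.3. **Sampling from a Mixture.** For a finitely additive probability $m$ on the Borel subsets of $\Delta^{ca}$, define the symmetric law
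$$P^m(B)=\int p^\infty(B)\,dm(p),\qquad B\in\mathcal F.$$

**Proposition C.** *Let $\mu\in\Delta^{fa}$.*

1. *$P^m\in\Sigma(\mu)$ if and only if $m\{p:|p(E)-\mu(E)|>\epsilon\}=0$ for all $E\in\mathcal X$ and $\epsilon>0$.*
2. *There is a $\{0,1\}$-valued $m$ with $m\{p:p(E)=\mu(E)\}=1$ for all $E\in\mathcal X$. In particular, $\Sigma(\mu)\neq\varnothing$.*
3. *Any law $Q$ invariant under the finite permutations agrees with some $P^m$ on all events that depend on finitely many draws.*

*Proof.* If $P^m$ is a $\mu$-law, then $\int p(E)\,dm=\mu(E)$ and $\int p(E)^2\,dm=\mu(E)^2$, so $\int(p(E)-\mu(E))^2\,dm=0$. The converse follows from $|\prod p(E_i)-\prod\mu(E_i)|\le\sum|p(E_i)-\mu(E_i)|$.

On any finite partition, $\mu$ agrees with a finitely supported $p$. So the sets $\{p:p(E)=\mu(E)\}$ have the finite intersection property, and an ultrafilter containing them gives the second part.

For the third, let $m_N$ be the distribution of $e_N$ under $Q$. If $B$ depends on the first $n$ draws, then $e_N^\infty(B)$ is the average of $1_B(\xi_{i_1},\ldots,\xi_{i_n})$ over all $n$-tuples of indices at most $N$. Terms with distinct indices have mean $Q(B)$, so $|P^{m_N}(B)-Q(B)|\le n^2/N$. Let $m$ be a weak\* cluster point of the $m_N$. □

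So symmetry adds nothing to ordinary exchangeability for finite samples. Its force is entirely on events involving infinitely many draws.

## 3. Symmetric Sampling in General

3.1. **The Representation.** Every symmetric law is of the third kind.

**Theorem 1.** *There are two permutations $\sigma,\tau$ of $\mathbb N$ such that, for every standard Borel $X$ and every law $P$, the following are equivalent.*

- *(a) $P$ is invariant under $\sigma$ and $\tau$.*
- *(b) $P$ is symmetric.*
- *(c) $\int F\,dP\le\sup_{p\in\Delta^{ca}}\int F\,dp^\infty$ for every bounded measurable $F:\Omega\to\mathbb R$.*
- *(d) $P=P^m$ for a finitely additive probability $m$ on $\Delta^{ca}$.*

*The $m$ in (d) is unique, and is the distribution of $\Theta$. In (a), the pair cannot be replaced by one permutation, or by any amenable group of permutations.*

By (c), if $p^\infty(B)\ge1-\alpha$ for every $p$, then $P(B)\ge1-\alpha$. The strong law, the Glivenko-Cantelli theorem and the law of the iterated logarithm for bounded variables therefore hold for every symmetric law, with $\Theta$ in the role of the true distribution.

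For example, let $\mu$ be weightless on $\mathbb N$. With probability one, every integer that appears in a symmetric sample has positive limiting frequency, and these frequencies sum to one.

3.2. **Groups with Property (T).** A countable group $\Gamma$ has **property (T)** if there are a finite generating set $S=S^{-1}$ and a $\kappa\in(0,1]$ such that
$$\kappa\|v-v_0\|\le\max_{s\in S}\|\pi(s)v-v\|\tag{2}$$
for every unitary or orthogonal representation $\pi$ and every vector $v$. Here $v_0$ is the projection of $v$ on the invariant vectors [2, Ch. 1].

**Theorem 2.** *Let a countable group $\Gamma$ with property (T) act measurably on a measurable space $(Y,\mathcal Y)$. Suppose that the set $\mathcal I$ of invariant finitely additive probabilities on $\mathcal Y$ is non-empty.*

1. *The upper envelope $U(B)=\sup_{P\in\mathcal I}P(B)$ is countably subadditive.*
2. *If $Y$ is standard Borel, then the set $\mathcal M$ of invariant countably additive probabilities is non-empty, and $\int f\,dP\le\sup_{q\in\mathcal M}\int f\,dq$ for all $P\in\mathcal I$ and all bounded measurable $f$.*

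*Conversely, a countable group for which the second conclusion always holds has property (T).*

3.3. **Independence and Deficiency.** The **deficiency** of a probability is the supremum of $\lim_nP(B_n)$ over sequences $B_n\downarrow\varnothing$. Weightless probabilities have deficiency one.

**Corollary 1.1.** *Let $P=P^m$ be symmetric. Then $P$ and $m$ have the same deficiency. The odd and even subsequences are independent if and only if $m$ is $\{0,1\}$-valued, and in that case any finitely many disjoint blocks of draws are independent.*

Together with Proposition C, this answers our question. The symmetric $\mu$-laws with independent blocks are exactly the ultrafilter limits of $p^\infty$ as $p\to\mu$ event by event.

3.4. **Learning for Decisions.**

**Corollary 1.2.** *Let $\mu\in\Delta^{fa}$, $P\in\Sigma(\mu)$ and $\epsilon>0$.*

1. *For every $E\in\mathcal X$, with probability one, $e_n(E)\to\Theta(E)$ and $|\Theta(E)-\mu(E)|\le\epsilon$.*
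2. *For every well-behaved problem and every empirical rule, with probability one, $\lim_n\bar u_n=V(\Theta)\ge V(\mu)-\epsilon$.*

Recall that $\Theta$ uses only the limiting frequencies on $\mathcal C$. If $\nu\ne\mu$, some event determined by those frequencies thus has probability one throughout $\Sigma(\mu)$ and zero throughout $\Sigma(\nu)$. This is so even when $\mu$ and $\nu$ agree on $\mathcal C$.

3.5. **Multiple Prior Models.** Let $\mathbb W$ be a compact metric space of consequences, and let $\Delta(\mathbb W)$ be its countably additive Borel probabilities, with the weak topology. For a measurable act $f:\Omega\to\mathbb W$, let $f(P)\in\Delta(\mathbb W)$ represent the functional $v\mapsto\int v\circ f\,dP$ on $C(\mathbb W)$. For finite $\mathbb W$ this is the ordinary image.

A set $\Pi$ of laws is **descriptively complete** [8, 19] if, for every such $\mathbb W$, every non-empty closed convex subset of $\Delta(\mathbb W)$ is $f(\Pi)$ for some $f$.

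**Corollary 1.3.** *$\Sigma(\mu)$ is descriptively complete if and only if $\mu$ is not $\{0,1\}$-valued.*

## 4. Summary and Complements

4.1. **Summary.** A symmetric sample from a weightless probability is an ordinary i.i.d. sample from an unknown countably additive distribution. All of the weightlessness belongs to the prior over that distribution. The decision maker learns the distribution from the data and optimizes against it.

4.2. **Comparison.** Corollary 1.2 is consistent with the indeterminacy theorem in [19], which concerns the numbers $\mu(C)$. For each $C$ and $\epsilon$, the frequency $\Theta(C)$ is within $\epsilon$ of $\mu(C)$ with probability one. These statements cannot be conjoined over all $C$ and $\epsilon$, and the joint distribution of the frequencies carries more information than the numbers do.

In [19, §2.1], the observations are given the Kolmogorov extension of their cylinder probabilities in $\{0,1\}^{\mathcal C}$. For a weightless $\mu$ on $\mathbb N$ and the class of initial intervals, that extension is carried by a vector that no integer produces. It is therefore not the image of any law on $\mathcal F$.

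The sets of priors in [19, 20] that consist of *all* extensions of a probability from a field describe only mixtures of faces of $\Delta(\mathbb W)$. By Corollary 1.3, keeping just the symmetric extensions of the product rule makes every closed convex set available.

4.3. **Limitations.** Our two permutations come from existence theorems, and we do not know exactly which groups of permutations suffice. When $X$ is not standard Borel we claim no representation on $X$ itself. Theorem 1 still applies to the observations $(1_C(\xi_t))_{C\in\mathcal C}$ for any countable $\mathcal C$.

## Appendix A. Proofs

We begin in the setting of Theorem 2, with $S$ and $\kappa$ as in (2). Write $U(f)=\sup_{P\in\mathcal I}\int f\,dP$. For a family $h=(h_s)_{s\in S}$ of bounded measurable functions, put
$$\|h\|=\max_s\sup_y|h_s(y)|,\qquad \partial h=\sum_{s\in S}(h_s-h_s\circ s).$$
Every $P\in\mathcal I$ integrates $\partial h$ to zero. The use of square roots of densities in the next proof is standard; see [10].

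**Lemma 1.** *For every measurable $f:Y\to[0,1]$ and $\epsilon>0$, there is an $h$ with $\|h\|\le c:=1/(\kappa^2\epsilon)$ such that $f\le U(f)+2\epsilon+\partial h$ everywhere.*

*Proof.* Let $Q$ be any finitely additive probability on $\mathcal Y$. Put $d(Q)=\sum_s\|Q-sQ\|$, where $sQ=Q\circ s^{-1}$ and the norm is dual to the sup norm. Regard $Q$ as a Radon probability on the Stone space $\widehat Y$, on which $\Gamma$ acts by homeomorphisms, and regard $f$ as a continuous function there.

Let $\lambda=\sum_\gamma w_\gamma\,\gamma Q$, with strictly positive weights summing to one. Then $\lambda$ is quasi-invariant, and
$$\pi(\gamma)g=(d\gamma\lambda/d\lambda)^{1/2}\,g\circ\gamma^{-1}$$
is an orthogonal representation on $L^2(\lambda)$ with $(\pi(\gamma)g)^2\lambda=\gamma(g^2\lambda)$.

Let $v=(dQ/d\lambda)^{1/2}$. Since $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, we have $\|\pi(s)v-v\|^2\le d(Q)$. By (2), $\|v-v_0\|\le\sqrt{d(Q)}/\kappa$. The measure $v_0^2\lambda$ is invariant and has mass at most one, so it integrates $f$ to at most $U(f)$. By Cauchy-Schwarz,
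$$\int f\,dQ\le U(f)+\int|v^2-v_0^2|\,d\lambda\le U(f)+\frac{2\sqrt{d(Q)}}{\kappa}\le U(f)+\epsilon+c\,d(Q).$$
Therefore, for every $Q$,
$$\inf_{\|h\|\le c}\int(f-\partial h)\,dQ=\int f\,dQ-c\,d(Q)\le U(f)+\epsilon.$$

The integral is affine and continuous in each of $h$ and $Q$, and the $Q$ form a weak\* compact convex set. By the minimax theorem, a single $h$ with $\|h\|\le c$ has $\int(f-\partial h)\,dQ\le U(f)+2\epsilon$ for all $Q$. Take $Q=\delta_y$. □

**Lemma 2.** *Let $f_k,\varphi_k:Y\to[0,1]$, $k\in\mathbb N$, be measurable. Suppose that $\sum_k\varphi_k\le1$, and that $\sum_k|\varphi_k\circ s-\varphi_k|\le\eta$ for all $s\in S$. Then for every $\epsilon>0$,*
$$U\Big(\sum_k\varphi_kf_k\Big)\le\sup_kU(f_k)+2\epsilon+\frac{|S|\eta}{\kappa^2\epsilon}.$$

*Proof.* Take $h^k$ for $f_k$ from Lemma 1. The functions $H_s=\sum_k\varphi_kh^k_s$ are bounded and measurable, and
$$\sum_k\varphi_k\,\partial h^k-\partial H=\sum_s\sum_k(\varphi_k\circ s-\varphi_k)\,(h^k_s\circ s)\le|S|\eta c.$$
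So $\sum_k\varphi_kf_k\le\sup_kU(f_k)+2\epsilon+|S|\eta c+\partial H$. Integrate against any $P\in\mathcal I$. □

Let $(I_k)$ be a countable partition of $Y$ into invariant measurable sets, and let the $f_k$ be measurable and uniformly bounded. Rescaling them into $[0,1]$ and taking $\eta=0$ gives
$$U\Big(\sum_k1_{I_k}f_k\Big)\le\sup_kU(f_k).\tag{3}$$

**Proof of Theorem 2.1.** The use of scales with summable reciprocals was suggested by Marks and Unger [15].

Suppose that $\sum_kU(A_k)<\infty$. Fix $\epsilon>0$ and an integer $R\ge2|S|/(\kappa\epsilon)^2$, and put $R_j=2^jR$ for $j\ge1$. Choose $n_1<n_2<\cdots$ with
$$\sum_{k>n_j}U(A_k)\le\epsilon\,(|S|+1)^{-R_j},$$
and let $B_j=\bigcup_{n_j<k\le n_{j+1}}A_k$.

Let $d_j(y)$ be the least length of a word in $S$ carrying $y$ into $B_j$, with $d_j(y)=\infty$ if there is none. The set $B_j^+=\{d_j<R_j\}$ is a union of at most $(|S|+1)^{R_j}$ translates of $B_j$. Invariance and finite subadditivity give $U(B_j^+)\le\epsilon$. Define
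$$\psi_j=\max\{0,\,1-d_j/R_j\},\qquad\varphi_j=\psi_j\prod_{i<j}(1-\psi_i).$$
Then $|\psi_j\circ s-\psi_j|\le1/R_j$ for $s\in S$, and $\varphi_j$ vanishes off $B_j^+$.

On an auxiliary countably additive probability space, take independent uniform variables $Z_j$ on $[0,1]$. Let $J(y)$ be the first $j$ with $Z_j<\psi_j(y)$, or $\infty$ if there is none. Then $\varphi_j(y)=\Pr(J(y)=j)$, and
$$\Pr(J(y)\ne J(sy))\le\sum_j1/R_j=1/R.$$
So the $\varphi_j$ satisfy the hypotheses of Lemma 2 with $\eta=2/R$.

On $\bigcup_jB_j$ some $\psi_j$ equals one, so $\sum_j\varphi_j1_{B_j^+}=1$ there. Lemma 2 gives $U(\bigcup_jB_j)\le4\epsilon$. Hence $U(\bigcup_kA_k)\le\sum_{k\le n_1}U(A_k)+4\epsilon$. □

**Proof of Theorem 2.2.**

*Step 1: a compact model.* Let Borel sets $E_i$, $i\in\mathbb N$, separate the points of $Y$. The map $y\mapsto(1_{E_i}(\gamma^{-1}y))_{\gamma,i}$ identifies $Y$ with an invariant Borel subset of $\{0,1\}^{\Gamma\times\mathbb N}$ under the shift.

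Suppose that the result holds for this larger space. Given $f$ on $Y$, add a constant so that $f\ge1$, and extend it by zero. Then $1\le\int f\,dP\le\sup_q\int_Yf\,dq$, where $q$ ranges over the invariant countably additive probabilities on the larger space. So some $q$ has $q(Y)>0$. For each such $q$, $q(\cdot\,|Y)$ is invariant and $\int_Yf\,dq\le\int f\,dq(\cdot\,|Y)$. This gives the result for $Y$.

We may thus assume that $Y$ is a Cantor space and that the action is continuous. Let $\mathcal D$ be the countable field of clopen sets. By compactness, a finitely additive probability on $\mathcal D$ has a unique countably additive Borel extension, which is invariant if the original is. So $\mathcal M\ne\varnothing$, and
$$U(D)=\sup_{q\in\mathcal M}q(D)\quad\text{for }D\in\mathcal D.\tag{4}$$

*Step 2: an invariant probability at each point.* Let $Tg=\frac12g+\frac1{2|S|}\sum_sg\circ s$. For $q\in\mathcal M$, $T$ is a positive semidefinite contraction of $L^2(q)$, and
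$$\langle g-Tg,g\rangle=\frac1{4|S|}\sum_s\|g-g\circ s\|^2.$$
By (2), its norm on the orthogonal complement of the invariant functions is at most $\rho:=1-\kappa^2/(4|S|)<1$.

For $D\in\mathcal D$, it follows that $T^n1_D$ is within $\rho^n$ of the projection of $1_D$ on the invariant functions. This projection is the same for $1_D$ and $1_{sD}$. So each of the $2|S|+1$ locally constant functions
$$T^{n+1}1_D-T^n1_D,\qquad(T^n1_D)\circ s-T^n1_D,\qquad T^n1_{sD}-T^n1_D$$
has norm at most $2\rho^n$ in $L^2(q)$, for every $q\in\mathcal M$. Let $W_n(D)$ be the clopen set where one of them exceeds $\rho^{n/2}$ in absolute value. Chebyshev's inequality and (4) give $U(W_n(D))\le4(2|S|+1)\rho^n$. By the first part of the theorem,
$$U\Big(\bigcup_{k\ge n}W_k(D)\Big)\to0.\tag{5}$$

Let $N$ be the union of the sets $\gamma(\limsup_nW_n(D))$ over $\gamma\in\Gamma$ and $D\in\mathcal D$. It is invariant and Borel, and $U(N)=0$, again by the first part. For $y\notin N$, the limit $\theta_y(D)=\lim_nT^n1_D(y)$ exists and defines a probability on $\mathcal D$ with
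$$\theta_y(sD)=\theta_y(D)=\theta_{sy}(D).$$
It extends to some $\theta_y\in\mathcal M$. For $y\in N$, let $\theta_y$ be one fixed member of $\mathcal M$. By a monotone class argument, $y\mapsto\theta_y(B)$ is an invariant Borel function for every Borel $B$.

*Step 3: the decomposition.* Let $\mathcal L$ be the class of Borel sets $B$ such that
$$P(B)=\int\theta_y(B)\,dP(y)\quad\text{for all }P\in\mathcal I.\tag{6}$$
For $D\in\mathcal D$, invariance gives $P(D)=\int T^n1_D\,dP$. Outside $N\cup\bigcup_{k\ge n}W_k(D)$, we have $|T^n1_D(y)-\theta_y(D)|\le\sum_{k\ge n}\rho^{k/2}$. So (5) shows that $\mathcal D\subset\mathcal L$. Clearly $\mathcal L$ is closed under complements and finite disjoint unions.

Let $B$ be the union of disjoint sets $B_1,B_2,\ldots\in\mathcal L$, and write $B(a,b)=\bigcup_{a<i\le b}B_i$. Fix $\epsilon>0$ and put $\beta_0=0$. For $k\ge1$, let $\beta_k(y)$ be the least $b>\beta_{k-1}(y)$ with
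$$\theta_y\Big(\bigcup_{i>b}B_i\Big)\le\epsilon2^{-k}.$$
It exists because $\theta_y$ is countably additive, and it is an invariant Borel function of $y$. The sets
$$A_k=\{y:y\in B(\beta_k(y),\beta_{k+1}(y))\},\qquad k\ge0,$$
partition $B$.

For fixed $a<b$, the function $y\mapsto1_{B(a,b)}(y)-\theta_y(B(a,b))$ has integral zero for every $P\in\mathcal I$. Apply (3) to these functions and to their negatives, with the partition into the level sets of $(\beta_k,\beta_{k+1})$. This gives, for all $P\in\mathcal I$,
$$P(A_k)=\int\theta_y\big(B(\beta_k(y),\beta_{k+1}(y))\big)\,dP(y).$$

For $k\ge1$ it follows that $U(A_k)\le\epsilon2^{-k}$. Countable subadditivity then gives $P(B\setminus A_0)\le\epsilon$. For $k=0$ it follows that $|P(A_0)-\int\theta_y(B)\,dP|\le\epsilon$. Since $\epsilon$ was arbitrary, $B\in\mathcal L$.

By Dynkin's theorem, (6) holds for all Borel sets. Uniform approximation by simple functions gives
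$$\int f\,dP=\int\Big(\int f\,d\theta_y\Big)dP(y)\le\sup_{q\in\mathcal M}\int f\,dq.\qquad\square$$

**Proof of the converse in Theorem 2.** Suppose that $\Gamma$ lacks property (T). By [5, 17], it has an ergodic measure preserving action on a standard probability space $(Y,q)$ for which $L^\infty(q)$ carries an invariant mean other than the integral. By the ergodic decomposition theorem [22], we may discard an invariant Borel null set so that $\mathcal M=\{q\}$. The mean gives a $P\in\mathcal I$ with $P(B)>q(B)$ for some Borel $B$. □

**Proof of Theorem 1.** We use three published facts.

- A cocompact lattice $\Gamma$ in $\mathrm{Sp}(2,1)$ is a non-elementary hyperbolic group, and it has property (T) by Kostant's theorem [2, §§1.7, 3.3].
- Every countable acylindrically hyperbolic group, in particular $\Gamma$, has an action on $\mathbb N$ that is $k$-transitive for every $k$ [12, Theorem 1.2]. The hyperbolic case is credited there to Chaynikov.
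- Every countable set of permutations of $\mathbb N$ lies in a group generated by two permutations [9].

Fix such an action of $\Gamma$, and let $\sigma,\tau$ generate a group containing its image. The implications (d)⇒(b)⇒(a) are immediate.

(a)⇒(c). The law $P$ is invariant for the action of $\Gamma$ on the standard Borel space $\Omega$. Let $q$ be any countably additive $\Gamma$-invariant law. By $k$-transitivity, all $k$-tuples of distinct coordinates have the same distribution under $q$. So $q$ is exchangeable, hence a mixture of the $p^\infty$ [11], and $\int F\,dq\le\sup_p\int F\,dp^\infty$. Now apply Theorem 2.2.

(c)⇒(d). Fix $B\in\mathcal F$ and let $F(\omega)=1_B(\omega)-\Theta(\omega)^\infty(B)$. By (1), $\int F\,dp^\infty=0$ for every $p$. Applying (c) to $F$ and $-F$ gives $P(B)=P^m(B)$, where $m=P\circ\Theta^{-1}$.

For uniqueness, (1) gives $P^m(\Theta\in H)=m(H)$ for every $m$ and every Borel $H$.

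For the last assertion, take the law in Proposition B with $\mu(\{x_0\})<1$. It gives positive probability to $L\cap\{\xi_1\ne x_0\}$, which is null for every $p^\infty$. So it violates (c). □

**Proof of Corollary 1.1.** If $H_n\downarrow\varnothing$ in $\Delta^{ca}$, then $\Theta^{-1}(H_n)\downarrow\varnothing$ and $P(\Theta\in H_n)=m(H_n)$. If $B_n\downarrow\varnothing$ in $\Omega$, then $H_n=\{p:p^\infty(B_n)>\epsilon\}\downarrow\varnothing$ and $P(B_n)\le\epsilon+m(H_n)$. So the deficiencies agree.

Let $\Theta'$ and $\Theta''$ be $\Theta$ computed from the odd and the even draws. By (1), the events $\{\Theta'\in H\}$ and $\{\Theta''\in H\}$ and their intersection all have probability $m(H)$. Independence forces $m(H)=m(H)^2$. Conversely, integration against a $\{0,1\}$-valued $m$ is multiplicative, so $P^m$ inherits the independence of disjoint blocks from the $p^\infty$. □

**Proof of Corollary 1.2.** The first part follows from Theorem 1, the strong law and Proposition C.1.

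For the second, fix $p\in\Delta^{ca}$. The strong law in the separable Banach space $C(A)$ gives
$$\sup_a\Big|\int u(a,x)\,de_n(x)-\int u(a,x)\,dp(x)\Big|\to0\qquad p^\infty\text{-a.s.}$$
Hence $\int u(a_t,x)\,dp(x)\to V(p)$ almost surely. The terms $u(a_t,\xi_{t+1})-\int u(a_t,x)\,dp(x)$ are bounded martingale differences, so their averages tend to zero almost surely.

On $\Delta^{ca}$, $V$ is a supremum over a countable dense subset of $A$, hence measurable. So $\{\bar u_n\to V(\Theta)\}$ is an event, and it has probability one under every $p^\infty$. By Theorem 1(c), it has probability one under $P$.

Finally, choose $a$ with $\int u(a,x)\,d\mu>V(\mu)-\epsilon/2$. Approximating $u(a,\cdot)$ uniformly by a simple function, the first part gives $\int u(a,x)\,d\Theta\ge\int u(a,x)\,d\mu-\epsilon/2$ with probability one. □

**Proof of Corollary 1.3.** If $\mu$ is $\{0,1\}$-valued, its image under $x\mapsto(x,x,\ldots)$ is a $\{0,1\}$-valued member of $\Sigma(\mu)$. Every $f(\Sigma(\mu))$ then contains a point mass, so descriptive completeness fails.

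Suppose now that $0<\mu(E)<1$, and let $K\subset\Delta(\mathbb W)$ be non-empty, closed and convex. Choose distinct $r_n\in(0,1)$ tending to $\mu(E)$. Choose $k_n\in K$ so that every point of $K$ is the limit of a subsequence, and Borel maps $g_n:[0,1]\to\mathbb W$ carrying Lebesgue measure to $k_n$.

We extract fair bits by von Neumann's method. From the pairs $(1_E(\xi_{2t-1}),1_E(\xi_{2t}))$, discard those with equal entries. Use the first entries of the rest as the binary digits of $Z$, with $Z=0$ if only finitely many remain. Then $Z$ is uniform under $p^\infty$ whenever $0<p(E)<1$. Define $f=g_n(Z)$ on $\{\Theta(E)=r_n\}$, and $f=g_1(Z)$ elsewhere. By (1), $f(p^\infty)\in K$ whenever $0<p(E)<1$, and $f(p^\infty)=k_n$ when $p(E)=r_n$.

Let $P\in\Sigma(\mu)$. By Theorem 1 and Proposition C.1, $P=P^m$ with $m\{0<p(E)<1\}=1$. So $\int v\circ f\,dP\le\max_{k\in K}\int v\,dk$ for every $v\in C(\mathbb W)$. By separation, $f(P)\in K$.

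Conversely, let $k=\lim_jk_{n_j}$ be any point of $K$. Put $\mu_n=r_n\mu(\cdot\,|E)+(1-r_n)\mu(\cdot\,|E^c)$, and take $m_n$ for $\mu_n$ from Proposition C.2. Then $f(P^{m_n})=k_n$. Let $m$ be the weak\* limit of the $m_{n_j}$ along a free ultrafilter. Since $\mu_n\to\mu$ on every event, Proposition C.1 gives $P^m\in\Sigma(\mu)$, and $f(P^m)=k$. □
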